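# Exact finite-horizon whitening of stationary streams, and its log-score price

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential conformal ranks are independent and uniform when their input is exchangeable. The residuals of a time-series forecaster rarely are. We show that stationarity alone supports the same certificate over a finite horizon. A randomized monotone operator with memory $n$, placed after any finite-window forecaster, makes every $d$ consecutive probability integral transforms exactly independent and uniform under every stationary law. This holds once $\Lambda=n^{1/(d+2)}$ exceeds an absolute constant, and the expected log score falls by at most $\Lambda^{-2}(\log\Lambda)^{C}$ per observation. No operator improves the order $\Lambda^{-2}$. The price can therefore vanish exactly when $d=o(\log n)$. The forecasts may carry atoms and mass at infinity, for which the score charges. The construction is not computationally efficient.

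## 1 Introduction

A forecaster who knows the law of a series can turn it into white noise. Passing each observation through its own predictive distribution function yields independent uniforms (Rosenblatt, 1952), and density forecasts are judged against that standard (Diebold et al., 1998). This paper asks how much of the standard can be guaranteed by a forecaster who does not know the law.

For exchangeable data the answer is classical. Sequential ranks are independent, and randomizing within cells makes them uniform (Rényi, 1962; Vovk et al., 2005).

Cotton (2026) treats the rank map as one operator in a grammar of online transforms, and records where this certificate breaks. Location and scale operators upstream destroy exchangeability. Fitted operators downstream do not inherit the certificate. Interpolating the ranks to obtain a density gives up the claim of independence. On economic series, serial structure remains in the transformed stream. That paper leaves open which guarantees can belong to a whole chain.

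We add an operator that creates the property the others lose. It takes any stationary stream, and any $d$ consecutive outputs are exactly independent and uniform. There is no assumption of mixing, ergodicity, distinct values or model adequacy. The operator goes last, so its certificate describes the forecast actually quoted.

Validity alone would be empty, since an operator could ignore its input and emit random numbers. Its log score would be $-\infty$. The question is how little score must be given up. With memory $n$, the answer is

$$n^{-2/(d+2)}$$

nats per observation, up to logarithmic factors and uniformly in $d$, provided this quantity is small enough. Independence over a horizon of $o(\log n)$ steps is asymptotically free. Independence over a horizon proportional to $\log n$ is not.

The time-series conformal guarantees we know of concern a single output, with an error controlled by dependence conditions, or long-run coverage frequencies (Section 5). We have not found an exact joint certificate under stationarity alone, or a determination of its price.

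## 2 Whitening as an operator

Let a chain issue a predictive distribution function $H_t$ with positive density, and put $Z_t=H_t(Y_t)\in(0,1)$. An *operator with memory $n$* is a fixed measurable rule that produces a nondecreasing, right-continuous map

$$G_t:(0,1)\to[0,1]$$

from $Z_{t-n},\dots,Z_{t-1}$ and seeds $\omega_{t-n},\dots,\omega_t$. The seeds form a stationary process independent of the data. The quoted forecast is $G_t\circ H_t$, and its probability integral transform is the output $U_t=G_t(Z_t)$.

The quoted density is $G_t'(H_t(y))H_t'(y)$, where $G_t'$ is the lower right derivative. Mass placed in jumps of $G_t$, or left at the two ends, earns no score.

The *price* of the operator is the supremum of $-\mathbb E\log G_t'(Z_t)$ over all stationary inputs, with an undefined expectation counted as infinite. The operator is *$d$-whitening* if $(U_{t+1},\dots,U_{t+d})$ is uniform on $[0,1]^d$ for every $t$ and every stationary input. Probabilities include the seeds, as they do for randomized conformal ranks.

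**Theorem 1 (The price of whitening).** *There are absolute constants $C$ and $\Lambda_0$ with the following properties. Let $n,d\ge1$ and $\Lambda=n^{1/(d+2)}$.*

*(a) If $\Lambda\ge\Lambda_0$, there is a $d$-whitening operator with memory $n$ and strictly increasing maps whose price is at most $\Lambda^{-2}(\log\Lambda)^C$.*

*(b) Every $d$-whitening operator with memory $n$ pays at least $(n+d)^{-2/(d+2)}/1100$, already on independent uniform input.*

**Corollary 2 (The horizon is logarithmic).** *As $n\to\infty$, there are $d_n$-whitening operators with memory $n$ and price tending to zero if and only if $d_n=o(\log n)$.*

*Proof.* If $d_n=o(\log n)$ then $\Lambda\to\infty$, and (a) applies. Otherwise $\log(n+d_n)/(d_n+2)$ is bounded along a subsequence, and (b) applies. ∎

**Corollary 3 (The certificate attaches to the chain).** *Let $Y_1,Y_2,\dots$ be stationary. Let $H_t$ have positive density and be computed by any fixed measurable rule from the last $w$ observations, refitting included. If $\Lambda\ge\Lambda_0$, then after time $w+n$ any $d$ consecutive probability integral transforms of $G_t\circ H_t$ are independent and uniform. The expected loss of log score relative to $H_t$ is at most $\Lambda^{-2}(\log\Lambda)^C$.*

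*Proof.* The stream $(Z_t)$ is a sliding-window function of a stationary process, so it is stationary. Apply Theorem 1(a). ∎

Jointly stationary covariates can be included in the same way. The number of level-$\alpha$ violations in $d$ consecutive steps is then exactly binomial. No fixed serial model using the previous $d-1$ outputs can improve on the uniform law in expected score. Any downstream procedure that sees only $d$ consecutive outputs receives exchangeable input.

## 3 What no operator can avoid

A finite record, read cyclically, is itself a stationary process. It contains only $n+d$ windows, and the operator must spread them over the whole cube.

*Proof of Theorem 1(b).* Put $N=n+d$. Let $Z_1,\dots,Z_N$ be independent uniforms, and let $U=(U_{n+1},\dots,U_{n+d})$. Let $p>0$ be an upper bound for the expected loss per step on this input. We may assume $2\pi ep\le1/64$, since otherwise $p>1/1100$.

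The map $G_t$ defines a probability measure on $[0,1]$, with the missing mass at the endpoints. The Kullback–Leibler divergence of Lebesgue measure from it is $-\int\log G_t'$. Pinsker's inequality gives

$$\mathbb E(U_t-Z_t)^2\le p/2. \tag{1}$$

Read indices modulo $N$. Let $B_s$ be the ball of radius $\sqrt{dp}$ about $(Z_{s+1},\dots,Z_{s+d})$ in the Euclidean metric of the unit torus. These balls have a common volume

$$\nu\le(2\pi ep)^{d/2}\le8^{-d}.$$

Set $g=\sum_{s \bmod N}\mathbf 1_{B_s}$.

Fix the values of $Z_1,\dots,Z_N$, extend them periodically, and apply a uniformly random shift. The resulting input is stationary, so the mean of $g$ at its output window is $N\nu$. A cyclic shift changes neither $g$ nor the law of independent uniforms. Averaging over the values therefore gives $\mathbb Eg(U)=N\nu$.

By (1) and Markov's inequality, $\Pr\{U\in B_n\}\ge1/2$. Let $g_0=\sum_{s=0}^{n-d}\mathbf 1_{B_s}$. This sum has $N'\ge N-2d$ terms and depends only on $Z_1,\dots,Z_n$. Since $2d\nu\le1/4$,

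$$\mathbb Eg_0(U)\le N\nu-\tfrac12\le N'\nu-\tfrac14. \tag{2}$$

So the output must avoid the neighborhoods of past windows. We now price that avoidance.

For $\tau>0$ put $\psi=\exp\{-\tau(g_0-N'\nu)\}$. At fixed $u$, the sum $g_0(u)$ splits into $d$ groups of independent Bernoulli$(\nu)$ variables. Each such variable $X$ satisfies $\mathbb Ee^{-x(X-\nu)}\le e^{x^2\nu/2}$ for $x\ge0$. Hölder's inequality across the groups gives $\mathbb E\psi(u)\le\exp(d\tau^2N\nu/2)$.

For nondecreasing $G$ and $\phi\ge0$ we have $\int\phi(G(z))G'(z)\,dz\le\int\phi$. Applying this to $Z_{n+d},\dots,Z_{n+1}$ in turn,

$$\mathbb E\Big[\psi(U)\prod_{t=n+1}^{n+d}G_t'(Z_t)\Big]\le\mathbb E\int\psi\le\exp(d\tau^2N\nu/2).$$

Jensen's inequality and (2) give $\tau/4-dp\le d\tau^2N\nu/2$. Taking $\tau=1/(4dN\nu)$ yields $32d^2Np\nu\ge1$. Since $(32d^2)^{2/(d+2)}\le12$ for all $d\ge1$, the bound on $\nu$ implies $p\ge N^{-2/(d+2)}/(24\pi e)$. ∎

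**Remark 4 (The horizon does not depend on the score).** Let $\Delta=\mathbb E(U_t-Z_t)^2$ on independent uniform input. Using balls of radius $\sqrt{2d\Delta}$, the same argument gives $N\nu\ge1/2$, and hence $\Delta\ge(2N)^{-2/d}/(4\pi e)$. At a horizon proportional to $\log n$, any whitening operator must move a correct forecast by a nonvanishing amount.

## 4 The construction

### 4.1 Design

The operator runs in periods. During a long *main phase* it steers its input into a set of nearly equidistributed sequences and adds a little noise. During a short *closing phase* it repays the remaining imbalance. A random offset turns the average over a period into a statement about each fixed time.

Fix a large absolute integer $a$. For an integer $L$, put

$$r=\lceil\log_2L\rceil,\qquad m=L^{d+2}r^{3ad},\qquad F=L^dr^{2ad},\qquad P=m+F+3(d-1).$$

The period has length $P$, and the main phase is its first $m$ steps. We take

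$$L=\big\lfloor\Lambda/\{2(\log_2\Lambda)^{3a}\}\big\rfloor .$$

If $\Lambda_0$ is large enough in terms of $a$, then $L$ is large, $r^{3a}\le L$, $m\le L^{4d}$, and $P+d\le3m\le n$.

We write $X\lesssim X'$ when $X\le r^{Cd}X'$ for an absolute constant $C$ that does not depend on $a$. Thus $d$, $2^d$ and $\log m$ are all $\lesssim1$. A *window* is a set $W_s=\{s+1,\dots,s+d\}$ of times. Each step has its own independent uniform seed $V_t$. Until Section 4.5, the input $(z_t)$ is an arbitrary fixed sequence.

### 4.2 Dithering is nearly free

We need noise that passes through a discrete label and yet costs almost nothing in score.

**Lemma 5 (A dither with discrete labels).** *There are continuous functions $b_j:(0,1)\to[0,1]$, $j\in\mathbb Z$, summing to one, continuous probability densities $h_j$ on $(0,1)$, and a random strictly increasing $C^1$ map $\Gamma:(0,1)\to(0,1)$ with the following properties. Write $q_j=\int b_j$.*

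*(i) $\Gamma(v)$ has density $\sum_jb_j(v)h_j$, and $\sum_jq_jh_j=1$.*

*(ii) $\mathbb E\log\Gamma'(v)\ge-Cr^2/L^2$ for every $v$.*

*(iii) $0<q_j\le e^{-|j|/L}$, and the set $\{b_j>0\}$ has measure at most $3rq_j$. Only finitely many $b_j$ are nonzero on any compact set. If $b_j(v)>0$ for some $v\in[\frac14,\frac34]$, then $q_j\ge1/(60L)$.*

*Proof.* Put $x=L\log(v/(1-v))$. For uniform $v$, this has a logistic density $f$ with

$$|(\log f)'|\le\frac1L,\qquad|(\log f)''|\le\frac1{2L^2},\qquad\frac{e^{-|x|/L}}{4L}\le f(x)\le\frac{e^{-|x|/L}}L .$$

Let $\beta_r$ be the density of the sum $S_r$ of $r$ independent uniforms on $[-\frac12,\frac12]$. Set $b_j(v)=\beta_r(j-x)$, the probability that $x+S_{r-1}$ rounds to $j$. It vanishes unless $|x-j|<r/2$, and on that interval $f(x)/f(j)$ lies between $e^{-1/2}$ and $e^{1/2}$. This gives (iii).

Let $\mu_x=\sum_j\beta_r(j-x)\delta_j$, let $\varphi$ be the $N(0,r^2)$ density, and put $\kappa_x=\mu_x*\varphi$. Let $\Psi$ be the distribution function of $\rho=\sum_jq_j\varphi(\cdot-j)$. Define $\Gamma(v)=\Psi(\xi)$, where $\xi$ is the $V$-quantile of $\kappa_x$ for a uniform seed $V$. Then (i) holds with $h_j(\Psi(y))=\varphi(y-j)/\rho(y)$.

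The negative $x$-derivative of the distribution function of $\mu_x$ equals $\beta_{r-1}(j+\frac12-x)$ on $[j,j+1)$. This is the density of a probability measure $\tilde\mu_x$. With $\tilde\kappa_x=\tilde\mu_x*\varphi$, implicit differentiation gives

$$\Gamma'(v)=\frac{\rho(\xi)}{f(x)}\cdot\frac{\tilde\kappa_x(\xi)}{\kappa_x(\xi)}. \tag{3}$$

*The second factor.* The Fourier transform of $\beta_r$ has zeros of order $r$ at the nonzero multiples of $2\pi$. By Poisson summation, $\int\phi\,d\mu_x=\mathbb E\phi(x+S_r)$ for polynomials $\phi$ of degree below $r$. Differentiating in $x$ gives $\int\phi'\,d\tilde\mu_x=\mathbb E\phi'(x+S_r)$.

So $\mu_x$ and $\tilde\mu_x$ have mean $x$ and equal moments through order $r-2$. Both are supported within $r/2$ of $x$. Let $\Delta_l$ be the difference of their $l$th moments about $x$, so that $|\Delta_l|\le2(r/2)^l$.

Jensen's inequality gives $\tilde\kappa_x\ge e^{-1/8}\varphi(\cdot-x)$. Expanding in Hermite polynomials,

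$$\mathrm{KL}(\kappa_x\|\tilde\kappa_x)\le e^{1/8}\int\frac{(\kappa_x-\tilde\kappa_x)^2}{\varphi(\cdot-x)}=e^{1/8}\sum_{l\ge r-1}\frac{\Delta_l^2}{r^{2l}\,l!}\le C4^{-r}\le\frac C{L^2}.$$

The expected logarithm of the second factor is the negative of this divergence.

*The first factor.* We have $\rho(y)=\int f(x')\kappa_{x'}(y)\,dx'$. By Poisson summation for $\varphi$, the measure $\kappa_{x'}(y)\,dx'$ has mass $1+O(4^{-r})$. Its first and second moments about $y$ are $O(4^{-r})$ and $O(r^2)$. Integrating the inequality

$$f(x')\ge f(y)\Big\{1+(x'-y)(\log f)'(y)-\frac{(x'-y)^2}{4L^2}\Big\}$$

gives $\rho(y)\ge f(y)(1-Cr^2/L^2)$. Finally, $\xi$ has mean $x$ and variance at most $2r^2$, so $\mathbb E\log f(\xi)\ge\log f(x)-r^2/(2L^2)$. Together these bounds prove (ii). ∎

### 4.3 Steering costs a volume

For a word $J=(j_1,\dots,j_d)\in\mathbb Z^d$, put $q_J=\prod_iq_{j_i}$. For $v\in(0,1)^m$, define its weighted count

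$$c_J(v)=\sum_{s=1-d}^{m-1}\ \prod_{i=1}^db_{j_i}(v_{s+i}),$$

where $b_j(v_t)$ is read as $q_j$ when $t\notin[1,m]$. Call $v$ *balanced* if

$$c_J(v)<(m+F/8)\,q_J\qquad\text{for every }J. \tag{4}$$

**Proposition 6 (Balanced blocks are plentiful).** *If $a$ is a sufficiently large absolute constant, the balanced blocks have volume at least $2e^{-F}$.*

The proof is in Appendix A.

Locally the ratios $c_J/q_J$ comprise only finitely many distinct continuous functions, so the balanced set is open. It therefore contains a finite union of closed cubes, from one dyadic grid, with total volume at least $e^{-F}$. Let $\gamma$ be their side length. A cube is a word of $m$ grid intervals. For a prefix $\sigma$, let $A(\sigma)$ count the chosen cubes that extend it.

Suppose the first $t-1$ steps of the main phase have produced the prefix $\sigma$. Divide $[0,1)$ into half-open pieces of lengths $A(\sigma I)/A(\sigma)$, ordered as the grid intervals $I$ are. Map each nonempty piece affinely and increasingly onto its half-open interval $I$. Let $v_t$ be the image of $z_t$, and extend the prefix accordingly.

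Every input produces a balanced block. The slope at step $t$ is $\gamma A(\sigma)/A(\sigma I)$, so the product of the slopes telescopes to the volume of the chosen cubes.

The main-phase output is $U_t=\Gamma_t(v_t)$, where $\Gamma_t$ is the dither with seed $V_t$. The maps $G_t$ are strictly increasing, and for every input

$$\sum_{t=1}^m\mathbb E\log G_t'(z_t)\ge-F-Cmr^2/L^2. \tag{5}$$

### 4.4 The debt can be repaid exactly

The closing phase occupies times $m+1,\dots,P$. Its first $d-1$ times and its last $d-1$ times are *buffers*. Closing outputs must respond to their input, or the score would be infinitely bad. Set

$$R=(2m)^{4d^2},\qquad\varepsilon=R^{-2},\qquad\lambda_t(u)=\varepsilon(z_t-z_{t-1})(2u-1)$$

at closing times of any period, and $\lambda_t=0$ at main times.

Let $k_t=\sum_jb_j(v_t)h_j$ be the density of $U_t$ for $1\le t\le m$, and put $k_t=1$ otherwise. The *debt* of the period is

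$$D(u)=\sum_{s=1-d}^{m-1}\Big(\prod_{i=1}^dk_{s+i}(u_i)-1\Big)\Big(1+\sum_{i=1}^d\lambda_{s+i}(u_i)\Big). \tag{6}$$

It depends on $z_{1-d},\dots,z_{m+d-1}$, so it is known when the first buffer ends.

By (4) and Lemma 5(i),

$$\sum_{s=1-d}^{m-1}\prod_ik_{s+i}(u_i)=\sum_Jc_J(v)\prod_ih_{j_i}(u_i)\le m+F/8.$$

The $\lambda$ terms occur in at most $2d$ summands of (6), and contribute at most $4d^2m\varepsilon\le1$ in absolute value. Hence

$$-2m\le D\le F/4. \tag{7}$$

Call a bounded continuous function on $(0,1)^d$ *consistent* if its integral is zero and integrating out its first argument gives the same function as integrating out its last. The debt is consistent. Indeed, the sum in (6) may be extended to all $s\in\mathbb Z$, and either integration then produces the same expression with $d-1$ in place of $d$. After $d$ integrations every term is zero.

**Lemma 7 (Repayment).** *There is a continuous probability density $Q$ for the closing outputs, determined by $D$, such that:*

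*(i) its marginal on each buffer is uniform;*

*(ii) summing (window marginal $-\,1$) over the windows contained in the closing phase gives $-D$;*

*(iii) changing at most $2d$ coordinates changes $Q$ by a factor of at most $R$.*

*Proof.* If $\eta$ is consistent, its marginal $\eta_i$ on $i$ consecutive arguments does not depend on their position. Define

$$T\eta(u)=\sum_{i=1}^{d-1}\big\{\eta_i(u_1,\dots,u_i)+\eta_i(u_{d-i+1},\dots,u_d)\big\}.$$

For $d=1$ this is zero. For $d\ge2$, integrating out either end gives $\eta_{d-1}$ plus the prefix and suffix terms of orders at most $d-2$. So $T$ preserves consistency, and its norm for the supremum norm is at most $2(d-1)$.

Since $F\ge4d$, a Neumann series gives a consistent solution of

$$F\eta+T\eta=-D,\qquad\|\eta\|_\infty\le4m/F .$$

For $d\ge2$ we have $F^2/m\ge r^{ad}\ge32d$. By (7), for every $d$,

$$\eta\ge-\frac14-\frac{8(d-1)m}{F^2}\ge-\frac12 .$$

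Thus $1+\eta$ is a probability density with values in $[\frac12,m]$ and equal left and right marginals. It is the window law of a stationary Markov chain of order $d-1$, with transition density $(1+\eta)/(1+\eta_{d-1})$.

Let $Q$ run this chain on the $F+d-1$ times between the buffers, and fill the buffers with independent uniforms. The $F$ windows inside the chain contribute $F\eta$. The windows that overlap a buffer contribute $T\eta$. This proves (i) and (ii).

Each coordinate appears in at most $2d$ numerator or denominator factors of $Q$, and all of these take values in $[\frac12,m]$. This proves (iii). ∎

For a closing time $t$, let $Q_t$ be the integral of $Q$ over the closing coordinates within distance $d-1$ of $t$. Regard it as a density that is constant in those coordinates. Then $R^{-1}\le Q_t/Q\le R$. Define

$$\tilde Q(u)=Q(u)+\sum_{t=m+1}^P\lambda_t(u_t)Q_t(u).$$

This is a probability density between $Q/2$ and $3Q/2$. On any set $I$ of at most $d$ consecutive closing times,

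$$\text{marginal of }\tilde Q\ =\ \text{marginal of }Q+\sum_{t\in I}\lambda_t(u_t). \tag{8}$$

It remains to realize $\tilde Q$ by online increasing maps. Let a superscript $(t)$ denote the marginal on closing times up to $t$. Later perturbations integrate to zero, so

$$\tilde Q^{(t)}=Q^{(t)}+\sum_{s=m+1}^t\lambda_sQ_s^{(t)}.$$

Within the first buffer, $Q^{(t)}=Q_s^{(t)}=1$. After it, $Q$ is already known. In both cases $\tilde Q^{(t)}$ uses no future input, and $z_t$ enters only through $\lambda_t$.

Define $G_t(z)$ as the $V_t$-quantile of the conditional density $\tilde Q^{(t)}/\tilde Q^{(t-1)}$, given the earlier closing outputs and with $z_t=z$. The closing outputs then have joint density $\tilde Q$. The function $Q_t^{(t)}$ does not depend on $u_t$, and $\int_0^u(2y-1)\,dy=-u(1-u)$. Implicit differentiation gives

$$G_t'(z_t)=\varepsilon\,U_t(1-U_t)\,\frac{Q_t^{(t)}}{\tilde Q^{(t)}}\ \ge\ \tfrac23R^{-3}\,U_t(1-U_t)>0 .$$

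The density of $U_t$ is at most $2m$, so $-\mathbb E\log\{U_t(1-U_t)\}\le2+2\log(2m)$. At every closing time, therefore,

$$\mathbb E\log G_t'(z_t)\ge-Cd^2\log m. \tag{9}$$

### 4.5 The certificate and its price

*Proof of Theorem 1(a).* For fixed input, different phases use different seeds and are independent. By (8) and Lemma 7(i), a window that meets the main phase has density

$$\prod_ik_{s+i}(u_i)\,\Big(1+\sum_i\lambda_{s+i}(u_i)\Big).$$

This is its summand in (6) plus $1+\sum_i\lambda_{s+i}(u_i)$. A window inside the closing phase has the density given by (8). Lemma 7(ii) cancels the debt, and so

$$\frac1P\sum_{s=1-d}^{P-d}\big(\text{density of }U_{W_s}\big)(u)=1+\frac1P\sum_{s=1-d}^{P-d}\sum_{i=1}^d\lambda_{s+i}(u_i). \tag{10}$$

Now shift the periods by an independent offset, uniform modulo $P$. The seed at time $t$ consists of its position in the period and $V_t$, and these seeds form a stationary process. Each map uses at most $P+d\le n$ past inputs.

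For stationary input, the law of any fixed output window is the expectation of (10) over the input. Since $\mathbb E(Z_t-Z_{t-1})=0$, that expectation is identically one. The operator is $d$-whitening.

The expected loss at a fixed time is likewise the average over a period. No integrability issue arises, because the steering slopes take finitely many values and $v_t$ stays in a compact set, on which the logarithm of (3) is $O(1+|\xi|)$. By (5) and (9), the price is at most

$$\frac{Cr^2}{L^2}+\frac{CFd^2\log m}m=\frac{Cr^2}{L^2}+\frac{Cd^2\log m}{L^2r^{ad}}\le\frac{C'r^2}{L^2}$$

for large $a$. Substituting the value of $L$ completes the proof. ∎

**Remark 8 (Without stationarity).** Equations (5), (9) and (10) hold for every input sequence and every offset. On arbitrary data, the window density averaged over a period is within $d\varepsilon$ of one, and the average expected loss obeys the same bound. Stationarity removes the $d\varepsilon$ and transfers both statements to each fixed time.

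## 5 Relatives

The table places the operator among its nearest relatives.

| Operator | Hypothesis | Certificate |
|---|---|---|
| Rosenblatt transform | law known | all outputs independent and uniform |
| Randomized sequential ranks | exchangeable | all outputs independent and uniform, no density |
| Interpolated rank maps | exchangeable, distinct values | one output, up to the grid width |
| Split conformal on time series | stationary, weakly dependent | one output, approximate |
| Online level tracking | arbitrary sequences, possibly with score bounds | long-run coverage frequencies |
| Whitening (here) | stationary | any $d$ consecutive outputs, exact |

Cotton (2026) and Tudor et al. (2026) recover densities from conformal distributions with bounded marginal calibration error. Barber and Pananjady (2026) bound the coverage loss of split conformal prediction, sharply over stationary $\beta$-mixing processes. See also Zhai et al. (2026).

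Long-run coverage on arbitrary sequences is due to Gibbs and Candès (2021), with multi-level versions by Ding et al. (2025) and Liu et al. (2026). Gui et al. (2026) study the cost of enforcing it. Sandroni (2003) shows that a randomized forecaster can pass any finite-horizon test that the truth passes with high probability. That argument supplies no score bound against a given chain.

Ergodic theory has a closer analogue of the conclusion. A stationary process can, under suitable conditions, be recoded to have prescribed finite-dimensional marginals (Grillenberger and Krengel, 1976; Kieffer, 1980). Those codes are chosen for the law and need not be causal or monotone. Here one causal monotone rule serves every law.

Several tools are borrowed. Steering is enumerative decoding (Cover, 1973), or equivalently an inverse Rosenblatt map. The spline identity in Lemma 5 goes back to Schoenberg (1946), and the Hermite bound is the standard moment-matching estimate (Wu and Yang, 2020). A random offset is the usual way to make a block code stationary. The feedback in Lemma 9 is related to online thinning (Dwivedi et al., 2019) and the self-balancing walk (Alweiss et al., 2021).

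## 6 Conclusion

Under stationarity alone, a finite-window chain can be given an exact certificate of independence and uniformity over $d$ steps. When $n^{1/(d+2)}$ is large, the best possible price is $n^{-2/(d+2)}$ up to logarithmic factors. Exchangeability remains valuable for the length of the horizon: it supports independence at all lags, while stationarity supports only $o(\log n)$ lags at vanishing price.

The certificate is not conditional on the full past. The constants are large, and the steering table can be exponentially large in the memory. An efficient operator with the same price, and the true power of the logarithm, remain open.

## A Balanced blocks, counted

Condition (4) asks for two things. Common words must be counted with an error well below their sampling fluctuation. Rare words must not occur at all. Feedback handles the first requirement, and local editing handles the second.

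We use Freedman's (1975) inequality in the following form. A martingale started at zero, with increments bounded by $K$ and predictable variation at most $V$, reaches absolute value $x$ with probability at most $2\exp\{-x^2/(2V+2Kx/3)\}$.

**Lemma 9 (Sums can land near their mean).** *Let $\xi_1,\dots,\xi_M$ be independent, and let $S=\sum_{i<M}\phi_i(\xi_i,\xi_{i+1})$, where each $\phi_i$ takes values in $\mathbb R^N$ and $\|\phi_i\|_1\le K$. Then*

$$\Pr\{\|S-\mathbb ES\|_\infty\le108K\log(4N)\}\ge\tfrac1{16}(1+M)^{-12N}.$$

*Proof.* First let $X_1,\dots,X_M$ be independent centered vectors with $\|X_i\|_1\le1$, and put $b=27\log(4N)$. We claim

$$\Pr\Big\{\Big\|\sum_iX_i\Big\|_\infty\le b/2\Big\}\ge\tfrac14(1+M)^{-6N}. \tag{11}$$

Let $\Sigma_i$ be the covariance of $X_i$, and set

$$A_i=bI+\sum_{k>i}\Sigma_k,\qquad\Theta_i=A_i^{-1}\sum_{k\le i}X_k .$$

Let $\tau$ be the first $i$ with $\|\Theta_i\|_\infty>1/2$. Define a tilted law as follows. While $i\le\tau$, give $X_i$ the conditional density $1-\langle\Theta_{i-1},X_i\rangle$ relative to its original law. This density lies in $[\frac12,\frac32]$. After $\tau$, use the original law.

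For $i\le\tau$, the tilted conditional mean of $X_i$ is $-\Sigma_i\Theta_{i-1}$, and

$$\Theta_i-\Theta_{i-1}=A_i^{-1}(X_i+\Sigma_i\Theta_{i-1}).$$

So $\Theta_{i\wedge\tau}$ is a martingale under the tilted law. Its increments have Euclidean norm at most $2/b$, and conditional covariance at most

$$\tfrac32A_i^{-1}\Sigma_iA_i^{-1}\preceq3(A_i^{-1}-A_{i-1}^{-1}).$$

The last inequality follows from $I-(I+H)^{-1}\succeq H/2$, applied to $H=A_i^{-1/2}\Sigma_iA_i^{-1/2}\preceq I$. The predictable covariance through time $i$ is therefore at most $3A_i^{-1}\preceq(3/b)I$.

By Freedman's inequality, the tilted probability of stopping by time $M$ is at most $2Ne^{-3b/80}\le1/2$. If there is no stop, then $\sum_iX_i=b\Theta_M$ satisfies the event in (11).

Bound each conditional relative entropy by the corresponding $\chi^2$ divergence, which is $\langle\Theta_{i-1},\Sigma_i\Theta_{i-1}\rangle$ for $i\le\tau$. The relative entropy of the tilted law is then at most

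$$3\sum_i\operatorname{tr}(\Sigma_iA_{i-1}^{-1})\le3\log\frac{\det A_0}{\det A_M}\le3N\log(1+M).$$

An event with tilted probability at least $1/2$ and original probability $p$ forces relative entropy at least $\frac12\log(1/p)-\log2$. This proves (11).

Now let $\mathcal E$ be generated by the even-indexed $\xi_i$. Each $\phi_i$ involves exactly one even index and one odd index. So $\mathbb E[S\mid\mathcal E]-\mathbb ES$ is a sum of independent centered vectors, one for each even index. Given $\mathcal E$, the difference $S-\mathbb E[S\mid\mathcal E]$ is such a sum over the odd indices. All these vectors have $\ell^1$ norm at most $4K$. Apply (11) to each sum and multiply the probabilities. ∎

*Proof of Proposition 6.* Write $b_J(v_{W_s})=\prod_ib_{j_i}(v_{s+i})$. Since $m^{1/r}\le16^d$, Lemma 5(iii) gives

$$\sum_J\min(1,mq_J)\le m^{1/r}\Big(\sum_jq_j^{1/r}\Big)^d\le(48Lr)^d\lesssim L^d. \tag{12}$$

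Set

$$\ell=d2^d\lceil3\log m\rceil,\qquad B=1+108\cdot18\ell\log(4m+4).$$

Both are $\lesssim1$. Call a value *central* if it lies in $[\frac14,\frac34]$.

*Editing.* For $t\in\mathbb Z$, take independent variables $v_t$ and $\zeta_t$ uniform on $(0,1)$, and $y_t$ uniform on $[\frac14,\frac34]$. A *central run* is a set of $d$ consecutive positions at which $v$ is central.

Mark the window $W_s$ if $\zeta_s\le B/(mq_J)$ for some $J$ with $b_J(v_{W_s})>0$. By Lemma 5(iii) and (12), the marking probability $\theta$ satisfies

$$m\theta\le(3r)^d\sum_J\min(mq_J,B)\lesssim L^d. \tag{13}$$

Extend each marked window to the right, stopping just before the first central run that lies wholly to its right. Extend it to the left in the same way. Cap each extension at $2\ell$ positions. Let $E$ be the union of the extended windows. Put $v_t'=y_t$ on $E$ and $v_t'=v_t$ elsewhere. Both $v_t'$ and the event $t\in E$ depend only on variables within distance $3\ell$ of $t$.

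*Means.* Define

$$S_J=\sum_{s=0}^{m-1}b_J(v'_{W_s}),\qquad S_*=|E\cap[1,m]| .$$

A window disjoint from $E$ is unmarked. Such windows contribute at most $(mq_J-B)_+$ to $\mathbb ES_J$.

Suppose $W_s$ meets $E$, and let $I=W_s\setminus E$. Then some marked window $W_{s'}$ with $|s-s'|\le3\ell$ is disjoint from $I$. For fixed $I$ and $s'$, that mark is independent of $v_I$ and of $y$. Also $\mathbb Eb_j(y_t)\le2q_j$. Summing over $I$ and $s'$ gives

$$\mathbb ES_J\le(mq_J-B)_++7\ell4^d\theta\,mq_J,\qquad\mathbb ES_*\le7\ell\theta m. \tag{14}$$

*Balancing.* Form a vector from $S_*$ and those $S_J$ with $mq_J\ge1$. Its dimension $N$ is at most $m+1$, and $N\lesssim L^d$ by (12). It is a sum over $s=0,\dots,m-1$ of vectors of $\ell^1$ norm at most $2$, each depending only on variables within distance $4\ell$ of $s$.

Cover $[-4\ell,m+4\ell]$ by consecutive chunks, each made of nine stretches of length $\ell$. There are at most $m$ stretches. Each summand involves at most two adjacent chunks, so the vector has the form in Lemma 9 with $K=18\ell$.

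A stretch contains no central run with probability at most $(1-2^{-d})^{\ell/d}\le m^{-3}$. Condition on every stretch containing one. This event has probability at least $1-m^{-2}$. The chunks remain independent, and the mean of each coordinate changes by at most $1$.

By Lemma 9, there is thus an event of unconditional probability at least

$$\tfrac1{32}(1+m)^{-12N} \tag{15}$$

on which every stretch contains a central run and every coordinate is at most its unconditional mean plus $B$. We work on this event.

The caps on the extensions do not bind. An unedited position within distance $d-1$ of an edited one therefore belongs to a central run bordering an extended window. Consequently each $W_s$, $0\le s<m$, that meets $E$ is entirely central in $v'$.

If $mq_J>B$, then (14) gives

$$S_J\le(m+7\ell4^d\theta m)\,q_J . \tag{16}$$

If $mq_J\le B$, then $S_J=0$. Indeed, an unedited window with $b_J>0$ would have been marked. A central window with $b_J>0$ has $mq_J\ge m(60L)^{-d}>B$ when $a$ is large. So (16) holds for every $J$.

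*The ends.* Also replace by $y_t$ every position of $[1,m]$ before the first central run in that interval, and every position after the last one. Call the resulting block $v''$. This makes at most $4\ell$ further replacements.

Every window affected by them, and every window overhanging an end, is central on its part inside the block. There are at most $6\ell$ such windows. By Lemma 5(iii), each contributes at most $(60L)^dq_J$ to $c_J(v'')$. Hence, by (13) and (16),

$$\frac{c_J(v'')}{q_J}-m\le7\ell4^d\theta m+6\ell(60L)^d\lesssim L^d .$$

For large $a$ this is below $F/8$, and $v''$ is balanced.

*Volume.* The block $v''$ is obtained from $v$ by replacing at most $e_0$ positions, where

$$e_0=\lceil7\ell\theta m+B+4\ell\rceil\lesssim L^d .$$

There are at most $(m+1)^{e_0}$ sets of that size or smaller. For any fixed such set, replacing $v$ by $y$ on it produces a vector with density at most $2^{e_0}$. A union bound and (15) show that the balanced blocks have volume at least

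$$\tfrac1{32}(1+m)^{-12N}(2m+2)^{-e_0}.$$

The negative logarithm of this quantity is $\lesssim L^d$. Since $F=L^dr^{2ad}$, the volume is at least $2e^{-F}$ once $a$ is large enough. ∎
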